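\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\numberwithin{theorem}{section}
\numberwithin{table}{section}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\bq}{\boldsymbol{q}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bS}{\boldsymbol{S}}
\newcommand{\bz}{\boldsymbol{\zeta}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bSig}{\boldsymbol{\Sigma}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
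\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Optimal cluster sizes for estimating overdispersion in clustered
multinomial data are unequal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Unequal cluster sizes are usually treated as a complication. We show that they
are necessary for efficient estimation of a small intracluster correlation
coefficient when the distribution of the cluster probabilities is unspecified.
Suppose that $T$ units are classified into $M$ categories and that the
coefficient is at most $\gamma\rightarrow0$. With the best common cluster size,
the minimax mean square error has order $\sqrt{\gamma}/T$. With the best sizes
fixed in advance, it is asymptotic to $\gamma\log^{2}(1/\gamma)/((M-1)T)$. These
sizes are essentially unique and follow Zipf's law with a logarithmic
correction. With the best sequential design, it is asymptotic to an explicit
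constant times $\gamma\log(1/\gamma)/T$. This is attained by sampling each
cluster for as long as it looks overdispersed and counting the clusters that
survive.
\end{abstract}

\section{Introduction\label{sec1}}

Categorical observations from the same cluster tend to resemble each other, so
their counts vary more than multinomial counts do. The excess is measured by the
intracluster correlation coefficient $\rho^{2}$, known in population genetics as
$F_{ST}$. It is often small, but in large clusters even a small value inflates
variances considerably. For estimators of overdispersion see Brier (1980),
Ridout et al. (1999), Weir and Hill (2002) and Afroz et al. (2020).
Alonso-Revenga, Mart\'{\i}n and Pardo (2017) extended Brier's estimator to
unequal cluster sizes without specifying a distribution. Their simulations show
that its accuracy depends strongly on the distribution that generated the data.
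We determine the accuracy that can be guaranteed for all distributions, when
both the estimator and the cluster sizes are chosen as well as possible.

Let $M\geq2$ be the number of categories and let $d=M-1$. The $\ell$-th cluster
has a latent probability vector $\bZ^{(\ell)}$. These vectors are independent,
with a common unknown law $F$. Given $\bZ^{(\ell)}$, the units
$X_{1}^{(\ell)},X_{2}^{(\ell)},...$ of the cluster are independent, with
$\Pr(X_{i}^{(\ell)}=r\mid\bZ^{(\ell)})=Z_{r}^{(\ell)}$. About $F$ we assume only
that
\begin{equation}
\E[\bZ]=\bp\in\mathcal{P},\qquad\Var[\bZ]=\rho^{2}\bSig_{\bp},\qquad
\bSig_{\bp}=\mathrm{diag}(\bp)-\bp\bp^{\top}.\label{model}
\end{equation}
Here $\mathcal{P}$ is any non-empty subset of $\Delta_{a}$, the set of
probability vectors with all components at least $a$, and $a\in(0,1/M]$ is
fixed. Thus $\mathcal{P}$ may be a single point, a compact part of a log-linear
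model, or the whole of $\Delta_{a}$. The vector $\bY$ of counts in a cluster of
size $n$ has the usual moments
\[
\E[\bY]=n\bp,\qquad\Var[\bY]=\vartheta_{n}n\bSig_{\bp},\qquad
\vartheta_{n}=1+(n-1)\rho^{2}.
\]

The three distributions simulated by Alonso-Revenga et al. are of this form. Let
$\be_{r}$ be the $r$-th unit vector and let $J$ be a category drawn from $\bp$.
The Dirichlet-multinomial distribution has a Dirichlet law $F$. The
random-clumped distribution has $\bZ=(1-\rho)\bp+\rho\be_{J}$. The $n$-inflated
distribution has $\bZ=\be_{J}$ with probability $\rho^{2}$, and $\bZ=\bp$
otherwise.

A \emph{fixed design} with budget $T$ is a list of cluster sizes
$n_{1},...,n_{N}$ with sum at most $T$. A \emph{sequential design} observes at
most $T$ units, one at a time. It takes each from a new or a previously visited
cluster, and the choice may depend on all earlier observations and on
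independent randomization. Let $\mathcal{F}(\gamma)$ be the set of laws
satisfying (\ref{model}) with $\rho^{2}\leq\gamma$. We study
\[
\inf_{\text{design}}\ \inf_{\widehat{\rho}^{2}}\ \sup_{F\in\mathcal{F}(\gamma)}
\E(\widehat{\rho}^{2}-\rho^{2})^{2}.
\]
This quantity is denoted by $R_{G}$ for fixed designs with at most $G$ different
sizes, by $R_{\mathrm{fix}}$ for all fixed designs, and by $R_{\mathrm{seq}}$
for all sequential designs. Put $L=\log(1/\gamma)$. We prove that, as
$\gamma\rightarrow0$,
\begin{equation}
R_{1}\asymp\frac{\sqrt{\gamma}}{T},\qquad
R_{\mathrm{fix}}\sim\frac{\gamma L^{2}}{dT},\qquad
R_{\mathrm{seq}}\sim\E(\chi_{d}^{2}-d)^{+}\,\frac{\gamma L}{dT}.\label{main}
\end{equation}
Each relation holds whenever its right-hand side is $o(\gamma^{2})$, where
$\gamma^{2}$ is the order of the risk available with no data. We also find the
order of every $R_{G}$.

The three distributions above suggest why one size is not enough. Take $N$
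clusters of size $n$, and $\rho^{2}=\gamma$. Under the $n$-inflated distribution
a few clusters deviate greatly, and $N\gamma$ must be large to find them. Under
the other two, all clusters deviate slightly, and $Nn^{2}\gamma^{2}$ must be
large to notice it. Meeting both requirements costs $T=Nn\gg\gamma^{-3/2}$. By
(\ref{main}), unequal sizes reduce this to $T\gg L^{2}/\gamma$.

This is contrary to the classical advice. In the normal one-way model, balanced
or nearly balanced designs are optimal for variance components (Anderson and
Crump, 1967; Mukerjee and Huda, 1988), with a common size of about $1/\rho^{2}$
(Robertson, 1959). Sun et al. (2011) optimize a common size for the analysis of
variance estimator without normality. For binomial mixtures with given numbers
of trials, Kania et al. (2025) study minimax tests of homogeneity, and Lee and
Kennedy (2026) estimate a smooth mixing density.

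Spreading a budget over geometric scales is an old idea. It underlies Levin's
(1987) work investment strategy and multilevel Monte Carlo (Giles, 2008).
Levin's strategy, as used in property testing (Goldreich, 2014; Levi et al.,
2014), already allows heterogeneity of size $\gamma$ to be \emph{detected} with
$1/\gamma$ units, up to logarithms. The closest result on estimation is that of
Lee and Valiant (2021). They estimate the proportion of coins whose bias lies
above a known gap, find the sequential cost up to constants, and show that fixed
designs lose a logarithm. Wang et al. (2022) compare equal and sequential
allocation for the mean, median, maximum and trimmed mean of a latent law. Two
recent preprints treat the number of different replication counts needed to
estimate the latent law itself (arXiv:2612.50815) and the sequential estimation
of nested expectations (arXiv:2612.50848). In our problem there is no gap, and
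deviations of every size contribute to the target. To our knowledge the rates
with unequal sizes, the two exact constants and the optimal designs are new.

Section \ref{sec2} introduces a new estimator and treats $G$ different cluster
sizes. Section \ref{sec3} removes the restriction on $G$, and Section \ref{sec4}
deals with sequential designs. Sections \ref{sec5} and \ref{sec6} contain
examples and final remarks. All proofs are in the Appendix.

\section{Optimal estimation of $\rho^{2}$ with $G$ different cluster
sizes\label{sec2}}

\subsection{Notation and basic results}

We write $x^{+}=\max(x,0)$, $x^{-}=\max(-x,0)$, $|\cdot|$ for the Euclidean norm
and $\|\bx\|_{\bq}^{2}=\sum_{r}x_{r}^{2}/q_{r}$. All our procedures use a pilot
sample, consisting of one unit from each of $N_{0}$ clusters that are not used
again. Let $\bq$ be the Euclidean projection of its vector of relative
frequencies onto $\Delta_{a}$. For any other cluster put
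\begin{equation}
D=\|\bZ-\bq\|_{\bq}^{2}\leq\frac{1}{a},\qquad
\mu=\E[D\mid\bq]=\sum_{r=1}^{M}\frac{\rho^{2}p_{r}(1-p_{r})+(p_{r}-q_{r})^{2}}{q_{r}}.
\label{mu}
\end{equation}
When $\bq=\bp$ we have $\mu=d\rho^{2}$, so the task is to estimate $\mu$. If
$n\geq2$ units of the cluster have counts $\by$, then
\begin{equation}
U_{n}(\by)=\sum_{r=1}^{M}\frac{y_{r}(y_{r}-1)}{n(n-1)q_{r}}-1
=\frac{1}{n-1}\left\{\sum_{r=1}^{M}\frac{(y_{r}-nq_{r})^{2}}{nq_{r}}
-\Big(\sum_{r=1}^{M}\frac{y_{r}}{nq_{r}}-1\Big)\right\}\label{U}
\end{equation}
is unbiased for $D$, given $\bZ$ and $\bq$. The expression in braces is
Pearson's statistic minus a term that equals $d$ when $\by=n\bq$.

\subsection{A new estimator for $\rho^{2}$}

A small cluster says little about a small value of $D$, but it is a cheap way of
looking for a large one. We therefore let a cluster contribute only if its
deviation is visible at its own size. The contribution is divided by the number
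of clusters that were large enough to reveal such a deviation, in the manner of
Horvitz and Thompson (1952).

\begin{definition}[Screening estimator]\label{Def1}
Choose integers $K_{1}\geq\cdots\geq K_{G}>K_{G+1}=0$,
$1\leq s_{1}\leq\cdots\leq s_{G}$ and $2\leq m_{1}\leq\cdots\leq m_{G}$, and
thresholds $b_{g}>0$. If $K_{g+1}<\ell\leq K_{g}$, take $s_{g}$ screening units
and $m_{g}$ further measuring units from cluster $\ell$. Let $\sigma_{\ell}$ be
the smallest $g<G$ for which the relative frequencies $\widehat{\bp}$ of the
first $s_{g}$ screening units satisfy $\|\widehat{\bp}-\bq\|_{\bq}^{2}>b_{g}$,
and let $\sigma_{\ell}=G$ if there is none. The screening estimator is
\[
\widehat{\rho}^{2}=\frac{1}{d}\sum_{g=1}^{G}\frac{1}{K_{g}}\sum_{\ell=1}^{K_{g}}
I(\sigma_{\ell}=g)\,U_{m_{g}}^{(\ell)},
\]
where $U_{m_{g}}^{(\ell)}$ is (\ref{U}) for the first $m_{g}$ measuring units of
cluster $\ell$.
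\end{definition}

For $\ell\leq K_{g}$, both factors in the sum depend only on units that have
been observed.

\begin{theorem}\label{Th1}
Let $G\geq1$ be fixed. For all sufficiently small $\gamma$ and all $T\geq1$,
\[
R_{G}\asymp\min\left\{\gamma^{2},\
\frac{\gamma^{G/(G+1)}L^{(G-1)/(G+1)}}{T}\right\},
\]
with constants depending only on $a$ and $G$. When the second term is the
smaller one, a screening estimator attains this order.
\end{theorem}

\begin{proof}
See Section \ref{A3} of the Appendix.
\end{proof}

Every additional size thus gains a power of $\gamma$. The next result shows that
the gain requires both a new kind of estimator and the common latent law.

\begin{proposition}\label{Prop1}
For small $\gamma$ and any fixed design, the maximum mean square error is at
least $c\min\{\gamma^{2},\sqrt{\gamma}/T\}$, with $c=c(a)>0$, in each of the
following cases:
\begin{enumerate}
\item[i)] $F\in\mathcal{F}(\gamma)$ and the estimator is a polynomial of degree
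at most two in the counts;
\item[ii)] the estimator is arbitrary, but each cluster may have its own law
satisfying (\ref{model}), with common $\bp$ and $\rho^{2}\leq\gamma$.
\end{enumerate}
\end{proposition}

\begin{proof}
See Section \ref{A4} of the Appendix.
\end{proof}

The estimators of Brier, of Weir and Hill and of Alonso-Revenga et al. become
polynomials of this kind when their random denominators are replaced by
constants.

\section{Generalization to arbitrary cluster sizes\label{sec3}}

A fixed design is described by $\mathsf{N}(x)=\#\{\ell:n_{\ell}>x\}$, $x\geq0$.
The integral of this function is the number of units used. Define
\begin{equation}
\mathsf{N}^{\ast}(x)=\frac{2T}{L^{2}}\,\frac{1}{x}\log\frac{1}{\gamma x},\qquad
1\leq x\leq1/\gamma,\label{Zipf}
\end{equation}
and $\mathsf{N}^{\ast}(x)=0$ otherwise. Its integral is $T$.

\begin{theorem}\label{Th2}
Let $\gamma\rightarrow0$ and $T\gamma/L^{2}\rightarrow\infty$.
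\begin{enumerate}
\item[i)] The minimax risk over all fixed designs is
\[
R_{\mathrm{fix}}=(1+o(1))\,\frac{\gamma\log^{2}(1/\gamma)}{(M-1)T}.
\]
\item[ii)] Every sequence of fixed designs on which this risk is attained
satisfies
\[
\int_{0}^{\infty}|\mathsf{N}(x)-\mathsf{N}^{\ast}(x)|\,dx=o(T).
\]
\item[iii)] There are screening estimators with budget $T$ such that, uniformly
over all laws (\ref{model}) with $0\leq\rho^{2}\leq1$,
\[
\E(\widehat{\rho}^{2}-\rho^{2})^{2}\leq\frac{L^{2}}{dT}
\left\{(1+o(1))\rho^{2}+o(\gamma)\right\}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
See Section \ref{A5} of the Appendix.
\end{proof}

\begin{remark}
By ii), any two optimal designs differ in the allocation of only $o(T)$ units.
Apart from the logarithm in (\ref{Zipf}), the number of clusters larger than $x$
is proportional to $1/x$, which is Zipf's law. By iii), $\gamma$ need only be a
planning value, since the guarantee continues to hold when $\rho^{2}$ exceeds
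it.
\end{remark}

\section{Sequentially chosen cluster sizes\label{sec4}}

Let $f$ be the $\chi_{d}^{2}$ density. Since $(2yf(y))^{\prime}=(d-y)f(y)$,
\begin{equation}
\omega:=\E(\chi_{d}^{2}-d)^{+}=2d\,f(d)=\frac{2(d/2)^{d/2}e^{-d/2}}{\Gamma(d/2)}.
\label{omega}
\end{equation}
We shall abandon clusters in such a way that a cluster with counts $\by$ after
$n$ units is still retained with probability proportional to $U_{n}(\by)^{+}$.
Put $\pi_{1}\equiv1$ and, for $n\geq2$,
\[
\pi_{n}(\by)=a\,U_{n}(\by)^{+}\leq1,\qquad
\overline{\pi}_{n}(\by)=\sum_{r:y_{r}>0}\frac{y_{r}}{n}\,\pi_{n-1}(\by-\be_{r}).
\]
For $n\geq3$, $U_{n}$ is the average of its leave-one-out versions, so Jensen's
inequality gives $\pi_{n}\leq\overline{\pi}_{n}$. This also holds for $n=2$,
because $\overline{\pi}_{2}=1$. The device of turning a reverse martingale into
a stopping rule comes from the literature on Bernoulli factories (Nacu and
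Peres, 2005; {\L}atuszy\'{n}ski et al., 2011).

\begin{definition}[Survivor estimator]\label{Def2}
Fix $\eps\in(0,1)$ and let
\[
m=\lceil\sqrt{L}/\gamma\rceil,\quad N_{0}=\lceil T/\sqrt{L}\rceil,\quad
N_{1}=\lceil T\gamma/L\rceil,\quad N_{2}=\lfloor(1-\eps)T/(a\omega L)\rfloor.
\]

\noindent\texttt{STEP 1.} Compute $\bq$ from $N_{0}$ clusters of size one.

\noindent\texttt{STEP 2.} Take $N_{1}$ clusters of size $m$, and let
$\overline{U}$ be the average of their values of $U_{m}^{-}$.

\noindent\texttt{STEP 3.} In each of $N_{2}$ new clusters, observe units one at
a time. After the $n$-th unit, $2\leq n\leq m$, retain the cluster with
probability $\pi_{n}(\by)/\overline{\pi}_{n}(\by)$, where $\by$ is its current
vector of counts and $0/0=0$. Otherwise abandon it. Let $N_{+}$ be the number of
clusters retained after unit $m$.

\noindent\texttt{STEP 4.} Report
\[
\widetilde{\rho}^{2}=\frac{1}{d}\left(\frac{N_{+}}{aN_{2}}-\overline{U}\right).
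\]
If more than $T$ units would be required, stop and report $0$.
\end{definition}

For $n\geq3$, a cluster is dropped when $U_{n}\leq0$, and it is certainly kept
when all leave-one-out values of the statistic are positive. In view of
(\ref{U}), the rule is essentially to continue while the Pearson statistic of
the cluster exceeds its degrees of freedom. This is the critical square root
boundary, studied for $d=1$ by Breiman (1967) and Shepp (1967).

\begin{theorem}\label{Th3}
Let $\gamma\rightarrow0$ and $T\gamma/L\rightarrow\infty$. The minimax risk over
all sequential designs is
\[
R_{\mathrm{seq}}=(1+o(1))\,\frac{\omega\,\gamma\log(1/\gamma)}{(M-1)T}.
\]
The maximum risk of the survivor estimator over $\mathcal{F}(\gamma)$ is at most
$(1+o(1))R_{\mathrm{seq}}/(1-\eps)$.
\end{theorem}

\begin{proof}
See Sections \ref{A6} and \ref{A7} of the Appendix.
\end{proof}

\begin{remark}
All the lower bounds are proved for a single known $\bp$, whereas the procedures
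use only $a$. Hence a correct log-linear model for $\bp$ does not change the
leading terms in Theorems \ref{Th2} and \ref{Th3}. Neither does a fixed charge
for opening a cluster, since both optimal procedures use $o(T)$ clusters.
\end{remark}

\section{Examples\label{sec5}}

Table \ref{t1} restates the theorems as the budget needed for a root mean square
error $\delta\gamma$, when $\delta$ and $\gamma$ tend to zero.

\begin{table}[htbp]\centering
\begin{tabular}{ll}\hline
cluster sizes & budget\\\hline
equal & $\asymp\delta^{-2}\gamma^{-3/2}$\\
two different sizes & $\asymp\delta^{-2}\gamma^{-4/3}L^{1/3}$\\
three different sizes & $\asymp\delta^{-2}\gamma^{-5/4}L^{1/2}$\\
arbitrary, fixed in advance & $\sim(1/d)\,\delta^{-2}\gamma^{-1}L^{2}$\\
sequential & $\sim(\omega/d)\,\delta^{-2}\gamma^{-1}L$\\\hline
\end{tabular}
\caption{Number of units needed by the best design and estimator.\label{t1}}
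\end{table}

The constant $\omega/d$ is $\sqrt{2/(\pi e)}\approx0.484$ for binary data and
$1/e\approx0.368$ for three categories. For a $3\times3$ table, such as Brier's
housing satisfaction data, it is $32/(3e^{4})\approx0.195$.

For binary data with $\bq=(\frac12,\frac12)^{\top}$, we have
$U_{n}=((y_{1}-y_{2})^{2}-n)/(n(n-1))$. At any $n\geq3$ the survivor rule
therefore drops the cluster if $|y_{1}-y_{2}|\leq\sqrt{n}$ and keeps it if
$|y_{1}-y_{2}|\geq1+\sqrt{n-1}$. It randomizes only between these two values.

\section{Concluding remarks\label{sec6}}

A given intracluster correlation may come from many slightly deviating clusters,
from a few strongly deviating ones, or from anything in between. Each case is
seen most cheaply at a different cluster size. A study that does not specify the
latent law must therefore use a range of sizes, together with an estimator that
is not quadratic in the counts.

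The number of categories has been kept fixed, and the cell probabilities bounded
away from zero. The constants in Theorems \ref{Th2} and \ref{Th3} are limits as
$\gamma\rightarrow0$, and the error terms in our proofs decay slowly. We have
not studied the procedures by simulation, and at moderate $\gamma$ their tuning
would need numerical work.

\appendix

\section{Appendix}

The letters $c$ and $C$ denote positive constants that may change from line to
line. They depend only on $a$ and on the parameters held fixed in the section
concerned. Recall that $M\leq1/a$.

\subsection{Auxiliary results for the upper bounds\label{A1}}

Projection onto the convex set $\Delta_{a}$ does not increase the distance to
$\bp$. Hence $\E|\bq-\bp|^{2}\leq1/N_{0}$ and $\E|\bq-\bp|^{4}\leq C/N_{0}^{2}$.
By (\ref{mu}), $|\mu-d\rho^{2}|\leq C(\rho^{2}|\bq-\bp|+|\bq-\bp|^{2})$.
Therefore
\begin{equation}
\E\mu\leq d\rho^{2}+C(\rho^{2}N_{0}^{-1/2}+N_{0}^{-1}),\label{Emu}
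\end{equation}
and any estimator with $\E[\widehat{\rho}^{2}\mid\bq]=\mu/d$ satisfies
\begin{equation}
\E(\widehat{\rho}^{2}-\rho^{2})^{2}\leq\E\,\Var[\widehat{\rho}^{2}\mid\bq]
+C(\rho^{4}N_{0}^{-1}+N_{0}^{-2}).\label{MSE}
\end{equation}
Let $\widehat{\bp}$ be the relative frequencies of $s$ units of one cluster.
Since $\|\bx\|_{\bq}\leq\max_{r}|x_{r}|/a$, Hoeffding's inequality gives
\begin{equation}
\Pr(\|\widehat{\bp}-\bZ\|_{\bq}\geq x\mid\bZ,\bq)\leq2M\exp(-2a^{2}sx^{2}).
\label{Hoef}
\end{equation}

\begin{lemma}\label{L1}
Let $P_{g}=\Pr(\sigma=g\mid\bZ,\bq)$. The screening estimator satisfies
$\E[\widehat{\rho}^{2}\mid\bq]=\mu/d$ and
\[
\Var[\widehat{\rho}^{2}\mid\bq]\leq\frac{1}{d^{2}}\E[V\mid\bq],\qquad
V=\sum_{g=1}^{G}\frac{P_{g}}{K_{g}}\Big(D+\frac{2}{am_{g}}\Big)^{2}.
\]
\end{lemma}

\begin{proof}
The kernel of the $U$-statistic $U_{m}$ is
$\langle\be_{r}-\bq,\be_{r^{\prime}}-\bq\rangle_{\bq}=I(r=r^{\prime})/q_{r}-1$,
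and $\|\be_{r}-\bq\|_{\bq}^{2}\leq1/a$. So the kernel is bounded by $1/a$, and
its conditional mean given one argument is bounded by $\sqrt{D/a}$. The variance
formula for $U$-statistics yields
\[
\E[U_{m}^{2}\mid\bZ,\bq]\leq D^{2}+\frac{4D}{am}+\frac{2}{a^{2}m(m-1)}
\leq\Big(D+\frac{2}{am}\Big)^{2}.
\]
Given $\bZ$ and $\bq$, the measuring units are independent of $\sigma$. The
conditional mean of $d\widehat{\rho}^{2}$ is thus
$\sum_{g}\E[P_{g}D\mid\bq]=\mu$. Given $\bq$, different clusters contribute
independently, and each has at most one non-zero term. Bounding the variance of
each contribution by its second moment gives the result.
\end{proof}

\subsection{Auxiliary results for the lower bounds\label{A2}}

We use the van Trees inequality with a squared cosine prior (Gill and Levit,
1995). Suppose that, apart from independent randomization, the data take
finitely many values, with positive probabilities that are smooth in
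$t\in[(1-\eps)\gamma,\gamma]$. If the Fisher information is at most
$\overline{\mathcal{I}}$ on this interval, then every estimator satisfies
\begin{equation}
\sup_{t}\E_{t}(\widehat{t}-t)^{2}\geq
\big(\overline{\mathcal{I}}+40/(\eps\gamma)^{2}\big)^{-1}.\label{vT}
\end{equation}

Fix $\bp\in\mathcal{P}$. Choose $\bz:\{1,...,M\}\rightarrow\mathbb{R}^{d}$ whose
coordinates, together with the constant $1$, form an orthonormal basis of
$L^{2}(\bp)$. Then $\bz(r)^{\top}\bz(r^{\prime})=I(r=r^{\prime})/p_{r}-1$, and
in particular $|\bz|^{2}\leq1/a$. Let $\bxi$ be uniform on the unit sphere of
$\mathbb{R}^{d}$. For $0<u\leq a$, let $\nu_{u}$ be the law of the probability
vector
\[
Z_{r}=p_{r}\big(1+\sqrt{u}\,\bxi^{\top}\bz(r)\big),\qquad r=1,...,M.
\]
It has mean $\bp$ and covariance matrix $(u/d)\bSig_{\bp}$. Write $\E_{0}$ and
$\Pr_{0}$ for the case $\bZ=\bp$. With respect to this case, $n$ units from
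$\nu_{u}$ have likelihood ratio
\[
\Lambda_{u}(n)=\E_{\bxi}\prod_{i=1}^{n}\big(1+\sqrt{u}\,\bxi^{\top}\bz(X_{i})\big).
\]
For $\eta=dt/u\leq1/2$, the law $F_{t,u}=(1-\eta)\delta_{\bp}+\eta\nu_{u}$
satisfies (\ref{model}) with $\rho^{2}=t$. With $\Lambda=\Lambda_{u}(n)$, the
information about $t$ in a cluster of size $n$ is
\[
\mathcal{I}_{n}(u)=\frac{d^{2}}{u^{2}}\,\E_{0}\frac{(\Lambda-1)^{2}}{1-\eta+\eta\Lambda}.
\]

\begin{lemma}\label{L2}
For $\eta\leq1/2$ and $0<\eps<1$,
\[
\text{(a) }\ \mathcal{I}_{n}(u)\leq\frac{d}{tu(1-\eta)},\qquad
\text{(b) }\ \mathcal{I}_{n}(u)\leq d^{2}n^{2}e^{nu},\qquad
\text{(c) }\ \mathcal{I}_{n}(u)\leq\frac{2d}{tu}
\big(\eta+\eta^{\eps}\E_{0}\Lambda^{1+\eps}\big).
\]
\end{lemma}

\begin{proof}
Since $(\Lambda-1)^{2}\leq\Lambda^{2}+1$, the integrand is at most
$\Lambda/\eta+1/(1-\eta)$, which gives (a). Its denominator is at least
$\frac12\max(1,\eta\Lambda)\geq\frac12(\eta\Lambda)^{1-\eps}$. So the integrand
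is also at most $2+2\eta^{\eps-1}\Lambda^{1+\eps}$, which gives (c). For (b),
let $\bxi^{\prime}$ be an independent copy of $\bxi$. The odd moments of
$\bxi^{\top}\bxi^{\prime}$ vanish, so
\[
\E_{0}(\Lambda-1)^{2}=\E(1+u\,\bxi^{\top}\bxi^{\prime})^{n}-1
\leq\cosh(nu)-1\leq\tfrac12n^{2}u^{2}e^{nu}.
\]
The denominator is at least $1/2$, and (b) follows.
\end{proof}

\subsection{Proof of Theorem \ref{Th1}\label{A3}}

Put $\kappa=(L^{G-1}/\gamma)^{1/(G+1)}$. The claimed order is
$\min\{\gamma^{2},\gamma\kappa/T\}$, and $(L/\kappa)^{G-1}=\gamma\kappa^{2}$.

\emph{Upper bound.} If $T\gamma\leq\kappa$, use the estimator $0$. Otherwise
take
\[
s_{g}=m_{g}=\lceil\kappa(\kappa/L)^{g-1}\rceil,\qquad
K_{g}=\Big\lfloor\frac{T}{2(G+1)m_{g}}\Big\rfloor,\qquad
b_{g}=\frac{2L}{a^{2}m_{g}}.
\]
For the pilot use $N_{0}=K_{1}$ further clusters of size $2m_{1}$. There are at
most $G$ sizes and at most $T$ units. Since $m_{G}=\lceil1/(\gamma\kappa)\rceil$
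and $T>\kappa/\gamma$, we have $K_{g}\geq cT/m_{g}$ for small $\gamma$. Hence,
in Lemma \ref{L1},
\[
V\leq\frac{C}{T}\sum_{g=1}^{G}\big(m_{g}D^{2}P_{g}+P_{g}/m_{g}\big).
\]

We have $m_{1}D^{2}\leq C\kappa D$. Let $g\geq2$. If $D>4b_{g-1}$, the event
$\sigma=g$ forces $\|\widehat{\bp}-\bZ\|_{\bq}\geq\sqrt{D}/2$ at level $g-1$,
and (\ref{Hoef}) gives $P_{g}\leq C/(m_{g-1}D)$. So $DP_{g}\leq CL/m_{g-1}$ for
every $D$, and $m_{g}D^{2}P_{g}\leq C\kappa D$.

Now let $g<G$. If $D\leq b_{g}/4$, the event $\sigma=g$ forces
$\|\widehat{\bp}-\bZ\|_{\bq}\geq\sqrt{b_{g}}/2$ at level $g$, and (\ref{Hoef})
gives $P_{g}\leq2M\gamma$. If $D>b_{g}/4$, then $1/m_{g}\leq CD$. Finally
$1/m_{G}\leq\gamma\kappa$.

Altogether $V\leq C\kappa(D+\gamma)/T$. As $1/N_{0}\leq C\kappa/T\leq C\gamma$,
(\ref{Emu}) and (\ref{MSE}) bound the risk by $C\gamma\kappa/T$.

\emph{Lower bound.} Let $t\in[\gamma/2,\gamma]$, $\beta=1/(2G+2)$ and
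\[
u_{j}=a(\beta L/\kappa)^{j}\quad(0\leq j<G),\qquad u_{G}=2d\gamma.
\]
For small $\gamma$ this sequence decreases, and
$u_{G-1}=a\beta^{G-1}\gamma\kappa^{2}$. Given a size $n$, let $j(n)$ be the
smallest $j<G$ with $nu_{j}<\kappa$, or $G$ if there is none. We claim that
\begin{equation}
\mathcal{I}_{n}(u_{j})\leq\frac{Cn}{\gamma\kappa}\qquad\text{for all }j\neq j(n).
\label{claim}
\end{equation}

If $j<j(n)$, then $nu_{j}\geq\kappa$ and Lemma \ref{L2}(a) applies. If
$j(n)<j<G$, then $nu_{j}<\beta L$, and so
$n\leq\beta L/u_{G-1}\leq CL/(\gamma\kappa^{2})$. Lemma \ref{L2}(b) gives
$\mathcal{I}_{n}(u_{j})/n\leq CL\gamma^{-\beta}/(\gamma\kappa^{2})$, which is
enough because $\kappa\geq\gamma^{-2\beta}$. If $j(n)<j=G$, then
$n<\kappa/u_{G-1}\leq C/(\gamma\kappa)$ and $nu_{G}\leq C$, so Lemma \ref{L2}(b)
applies again. This proves (\ref{claim}).

If a design has at most $G$ sizes, one of the $G+1$ indices $j$ differs from
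every $j(n_{\ell})$. Its total information in the family $F_{t,u_{j}}$ is at
most $CT/(\gamma\kappa)$. Inequality (\ref{vT}) completes the proof.

\subsection{Proof of Proposition \ref{Prop1}\label{A4}}

i) Let $\bS^{(\ell)}=\sum_{i}\bz(X_{i}^{(\ell)})$. Every function of one unit is
affine in $\bz$. The estimator can therefore be written as a constant, plus
bilinear forms in pairs $\bS^{(\ell)},\bS^{(\ell^{\prime})}$ with
$\ell\neq\ell^{\prime}$, plus the sum over $\ell$ of
\[
Q^{(\ell)}=\boldsymbol{c}_{\ell}^{\top}\bS^{(\ell)}
+\sum_{i\neq i^{\prime}}\bz(X_{i}^{(\ell)})^{\top}\boldsymbol{A}_{\ell}\,
\bz(X_{i^{\prime}}^{(\ell)}),
\]
with $\boldsymbol{A}_{\ell}$ symmetric. Under any $F$ with mean $\bp$, the
bilinear forms have mean zero and are uncorrelated with every $Q^{(\ell)}$. Also
$\E Q^{(\ell)}=\rho^{2}\beta_{\ell}$, where
$\beta_{\ell}=n_{\ell}(n_{\ell}-1)\,\mathrm{trace}(\boldsymbol{A}_{\ell})$.

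Under $\delta_{\bp}$,
$\Var[Q^{(\ell)}]\geq2n_{\ell}(n_{\ell}-1)\,\mathrm{trace}(\boldsymbol{A}_{\ell}^{2})
\geq c\beta_{\ell}^{2}/n_{\ell}^{2}$. Under $F_{\gamma,a}$, conditioning on
whether $\bZ^{(\ell)}=\bp$ gives
$\Var[Q^{(\ell)}]\geq\eta(1-\eta)(a\beta_{\ell}/d)^{2}\geq c\gamma\beta_{\ell}^{2}$.
With $\beta=\sum\beta_{\ell}$, the two biases differ by $\gamma(\beta-1)$. The
sum of the two risks is thus at least
\[
\frac{\gamma^{2}(1-\beta)^{2}}{2}+c\sum_{\ell}\beta_{\ell}^{2}(\gamma+n_{\ell}^{-2})
\geq\frac{\gamma^{2}(1-\beta)^{2}}{2}+c\sqrt{\gamma}\sum_{\ell}\frac{\beta_{\ell}^{2}}{n_{\ell}}
\geq\frac{\gamma^{2}(1-\beta)^{2}}{2}+\frac{c\sqrt{\gamma}\,\beta^{2}}{T}.
\]
One of $|\beta|$ and $|1-\beta|$ is at least $1/2$, which proves i).

ii) Give cluster $\ell$ the law $F_{t,a}$ if $n_{\ell}\geq\gamma^{-1/2}$, and
$F_{t,2d\gamma}$ otherwise, with $t\in[\gamma/2,\gamma]$. By parts (a) and (b)
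of Lemma \ref{L2} respectively, its information is at most
$Cn_{\ell}/\sqrt{\gamma}$. Now apply (\ref{vT}).

\subsection{Proof of Theorem \ref{Th2}\label{A5}}

Fix $\eps\in(0,1/10)$. Constants may depend on $\eps$, but not on the number $G$
of levels.

\subsubsection{Lower bound and uniqueness of the design}

Let $t\in[(1-\eps)\gamma,\gamma]$. For $x$ in
$J_{\eps}=[\gamma^{-2\eps},\gamma^{2\eps-1}]$ put
\[
u=\frac{2(1-\eps)}{x}\log\frac{1}{\gamma x}
=\frac{(1-\eps)L^{2}}{T}\,\mathsf{N}^{\ast}(x),\qquad k=\log\frac{u}{\gamma}.
\]
For small $\gamma$, uniformly in $x$, we have
$2\eps L\leq\log(1/(\gamma x))\leq k\leq(1-\eps)L$. In particular
$\gamma^{1-2\eps}\leq u\leq\gamma^{\eps}$ and $\eta\leq de^{-k}\rightarrow0$.

A cluster with $n>x$ has $\mathcal{I}_{n}(u)\leq(1+2\eps)d/(\gamma u)$, by Lemma
\ref{L2}(a). We show that a cluster with $n\leq x$ has
\begin{equation}
\mathcal{I}_{n}(u)\leq Cn\gamma^{-1+\eps^{4}/2}.\label{small}
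\end{equation}
If $nu\leq1$, Lemma \ref{L2}(b) gives $\mathcal{I}_{n}(u)\leq Cn/u$, which is
enough. Otherwise $1<nu\leq2(1-\eps)k$. Jensen's inequality in $\bxi$ and a
Taylor expansion as $u\rightarrow0$ give
\[
\E_{0}\Lambda^{1+\eps}\leq\sup_{\bxi}
\big\{\E_{0}(1+\sqrt{u}\,\bxi^{\top}\bz(X))^{1+\eps}\big\}^{n}
\leq e^{(1+o(1))\eps(1+\eps)nu/2}\leq e^{(\eps-\eps^{3}/2)k}.
\]
Lemma \ref{L2}(c) and $1/u<n$ then yield
$\mathcal{I}_{n}(u)\leq Cn\gamma^{-1}e^{-\eps^{3}k/2}$, and (\ref{small})
follows.

Let $R^{\ast}=\gamma L^{2}/(dT)$, and let $R$ be the maximum risk of any
estimator on the design $\mathsf{N}$. Both $T\gamma^{-1+\eps^{4}/2}$ and
$\gamma^{-2}$ are $o(1/R^{\ast})$. Therefore (\ref{vT}) gives
\begin{equation}
\frac{R^{\ast}}{R}\leq\frac{1+2\eps}{1-\eps}\,
\frac{\mathsf{N}(x)}{\mathsf{N}^{\ast}(x)}+o(1),\qquad
\text{uniformly in }x\in J_{\eps}.\label{pointwise}
\end{equation}
Multiply by $\mathsf{N}^{\ast}(x)$ and integrate over $J_{\eps}$. Since
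$\int_{J_{\eps}}\mathsf{N}^{\ast}=(1-4\eps)T$ and $\int\mathsf{N}\leq T$, and
$\eps$ is arbitrary, we obtain $\limsup R^{\ast}/R\leq1$. This is the lower
bound in i).

If $R\sim R^{\ast}$, then (\ref{pointwise}) gives
$\mathsf{N}\geq(1-3\eps-o(1))\mathsf{N}^{\ast}$ on $J_{\eps}$. As
$\int\mathsf{N}\leq\int\mathsf{N}^{\ast}$,
\[
\int|\mathsf{N}-\mathsf{N}^{\ast}|\leq2\int(\mathsf{N}^{\ast}-\mathsf{N})^{+}
\leq(14\eps+o(1))T,
\]
which proves ii).

\subsubsection{Upper bound}

Let $A=(1-8\eps)T/L^{2}$, so that $A\gamma\rightarrow\infty$. Let
$b_{g}=\frac14a\eps^{2}(1+\eps)^{1-g}$, and let $G=O(L)$ be the first index with
$b_{G}\leq\gamma$. Put
\[
k_{g}=\log\frac{b_{g}}{\gamma}+\eps L,\qquad
s_{g}=\Big\lceil\frac{2k_{g}}{(1-5\eps)b_{g}}\Big\rceil,\qquad
m_{g}=\Big\lceil\frac{\sqrt{L}}{b_{g}}\Big\rceil.
\]
Take $K_{1}=\lceil A/a\rceil$, $K_{g}=\lceil Ab_{g}\rceil$ for $g\geq2$, and a
pilot of $N_{0}=\lceil AL\rceil$ clusters of size one. We have
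$\eps L-1\leq k_{g}\leq(1+\eps)L$, so $s_{g}$ is non-decreasing for small
$\gamma$.

\emph{Budget.} By summation by parts, the number of units is
\[
N_{0}+K_{1}(s_{1}+m_{1})+\sum_{g\geq2}K_{g}(s_{g}+m_{g}-s_{g-1}-m_{g-1}).
\]
The first two terms are $O(AL)$, and $K_{g}\leq(1+o(1))Ab_{g}$ uniformly in
$g\geq2$. Since $\eps/(1+\eps)\leq\log(1+\eps)=k_{g-1}-k_{g}$,
\[
b_{g}(s_{g}+m_{g}-s_{g-1}-m_{g-1})\leq\frac{2k_{g}(k_{g-1}-k_{g})}{1-5\eps}+C\sqrt{L}
\leq\frac{k_{g-1}^{2}-k_{g}^{2}}{1-5\eps}+C\sqrt{L}.
\]
The total is at most $(1+o(1))A(1+\eps)^{2}L^{2}/(1-5\eps)$, which is eventually
less than $T$.

\emph{False detections.} We show that
\begin{equation}
P_{g}\leq Ce^{-k_{g}}=C\gamma^{1+\eps}/b_{g}\qquad
\text{if }g<G\text{ and }D\leq\eps^{2}b_{g}.\label{false}
\end{equation}
In this case $\sigma=g$ forces
$\|\widehat{\bp}-\bZ\|_{\bq}\geq(1-\eps)\sqrt{b_{g}}$ at level $g$. This norm is
the supremum of $\sum_{r}\phi(r)(\widehat{p}_{r}-Z_{r})$ over the functions
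$\phi$ with mean zero and norm one in $L^{2}(\bq)$. Take an $\eps$-net of these
functions with at most $(3/\eps)^{d}$ elements. For some $\phi$ in the net, the
sum is at least $(1-\eps)^{2}\sqrt{b_{g}}$.

Now $|\phi|\leq a^{-1/2}$, and the variance of $\phi(X)$ given $\bZ$ is at most
$\max_{r}Z_{r}/q_{r}\leq1+\sqrt{D/a}\leq1+\eps/2$. As
$\sqrt{b_{g}}\leq\eps\sqrt{a}/2$, Bernstein's inequality bounds the probability
for each $\phi$ by
\[
\exp\Big(-\frac{(1-\eps)^{4}s_{g}b_{g}}{2(1+\eps)}\Big)
\leq\exp\big(-(1-5\eps)s_{g}b_{g}/2\big)\leq e^{-k_{g}}.
\]
This proves (\ref{false}). Separating the levels with $\eps^{2}b_{g}<D$, the
other levels below $G$, and the level $G$, we get
\begin{equation}
\sum_{g}P_{g}b_{g}\leq D/\eps^{2}+CG\gamma^{1+\eps}+\gamma\leq C(D+\gamma).
\label{noise}
\end{equation}

\emph{Late detections.} If $g=1$, or if $g\geq2$ and
$D\leq(1+\eps)^{2}b_{g-1}$, then $D^{2}/K_{g}\leq(1+\eps)^{3}D/A$. For any other
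$g$, the event $\sigma=g$ forces
$\|\widehat{\bp}-\bZ\|_{\bq}\geq\eps\sqrt{D}/2$ at level $g-1$. Then
(\ref{Hoef}) gives $P_{g}\leq C(s_{g-1}D)^{-2}\leq Cb_{g}^{2}/(LD)^{2}$. These
levels have $b_{g}<D$, and the $b_{g}$ are geometric. Hence
\begin{equation}
\sum_{g}\frac{P_{g}D^{2}}{K_{g}}\leq\Big((1+\eps)^{3}+\frac{C}{L^{2}}\Big)\frac{D}{A}.
\label{signal}
\end{equation}

\emph{Risk.} We have $(D+2/(am_{g}))^{2}\leq(1+\eps)D^{2}+Cb_{g}^{2}/L$ and
$K_{g}\geq Ab_{g}$. By (\ref{noise}) and (\ref{signal}),
\[
V\leq\frac{1}{A}\Big((1+\eps)^{4}D+\frac{C(D+\gamma)}{L}\Big).
\]
Since $1/N_{0}\leq1/(AL)=o(\gamma)$, Lemma \ref{L1}, (\ref{Emu}) and (\ref{MSE})
give
\[
\E(\widehat{\rho}^{2}-\rho^{2})^{2}\leq\frac{1}{dA}
\left\{((1+\eps)^{4}+o(1))\rho^{2}+o(\gamma)\right\}
\]
uniformly over (\ref{model}). Letting $\eps$ tend to zero slowly enough proves
iii), and with it the upper bound in i).

\subsection{Proof of Theorem \ref{Th3}: upper bound\label{A6}}

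First ignore the budget. Let $\bY_{n}$ be the counts of the first $n$ units of a
cluster in \texttt{STEP 3}, whether or not they are observed. Given
$\bY_{n}=\by$, the last unit is in category $r$ with probability $y_{r}/n$,
whatever $\bZ$ is. By induction on $n$,
\[
\Pr(\text{retained after unit }n\mid\bY_{n}=\by,\bZ,\bq)=\pi_{n}(\by).
\]
Indeed, if this holds for $n-1$, the cluster reaches unit $n$ with conditional
probability $\overline{\pi}_{n}(\by)$, and it is then retained with probability
$\pi_{n}(\by)/\overline{\pi}_{n}(\by)$.

Given $\bq$, therefore, $N_{+}$ is binomial with parameters $N_{2}$ and
$a\E[U_{m}^{+}\mid\bq]$, and $\E[\widetilde{\rho}^{2}\mid\bq]=\mu/d$. The second
form of (\ref{U}) shows that
\begin{equation}
0\leq nU_{n}^{-}\leq2/a.\label{neg}
\end{equation}
Consequently
\[
\Var[\widetilde{\rho}^{2}\mid\bq]\leq\frac{\mu+C/m}{d^{2}aN_{2}}+\frac{C}{m^{2}N_{1}}.
\]
Here $1/m$ and $1/N_{0}$ are $o(\gamma)$, the last term is $O(\gamma/T)$, and
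$\gamma^{2}/N_{0}+N_{0}^{-2}=o(\gamma L/T)$. By (\ref{Emu}) and (\ref{MSE}), the
risk is at most $(1+o(1))\omega\gamma L/((1-\eps)dT)$.

It remains to account for the budget. Suppose that $|\bq-\bp|^{2}\leq\gamma$, so
that $\mu\leq2\gamma/a$. The conditional mean size of a cluster in
\texttt{STEP 3} is
\begin{equation}
2+a\sum_{n=2}^{m-1}\E[U_{n}^{+}\mid\bq]
=a\sum_{n=2}^{m-1}\E[U_{n}^{-}\mid\bq]+O(\sqrt{L}).\label{size}
\end{equation}
Let $L\leq n\leq1/(\gamma L)$. By Pinsker's inequality, the law of the first $n$
units is within total variation distance $\E[\sqrt{nD/2}\mid\bq]\leq(aL)^{-1/2}$
of that of $n$ independent draws from $\bq$. For such draws, (\ref{U}) and the
central limit theorem show that $nU_{n}$ tends in law to $\chi_{d}^{2}-d$,
uniformly over the compact set $\Delta_{a}$. By (\ref{neg}),
\[
n\,\E[U_{n}^{-}\mid\bq]\longrightarrow\E(\chi_{d}^{2}-d)^{-}=\omega
\]
uniformly in this range of $n$. The other values of $n$ contribute $O(\log L)$,
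again by (\ref{neg}). So (\ref{size}) equals $(1+o(1))a\omega L$.

The first two steps use $o(T)$ units. The number used in \texttt{STEP 3} has
conditional mean $(1-\eps+o(1))T$. Its conditional variance is at most $mT$,
since the sizes are independent and bounded by $m$. By the inequalities of
Markov and Chebyshev, the budget is exceeded with probability at most
\[
\frac{1}{N_{0}\gamma}+\frac{Cm}{T}\leq\frac{C\sqrt{L}}{T\gamma}.
\]
On that event the squared error is at most $\gamma^{2}$, which adds
$o(\gamma L/T)$ to the risk. As $\eps$ is arbitrary,
$R_{\mathrm{seq}}\leq(1+o(1))\omega\gamma L/(dT)$.

\subsection{Proof of Theorem \ref{Th3}: lower bound\label{A7}}

A sequential design could learn a single radius $u$ and adapt to it, so we mix
over all radii. The information in a cluster is then controlled by the time
during which its Pearson statistic is large. We compare that time with the size
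of the cluster by means of the following function.

Fix $\eps\in(0,1/10)$ with $2\eps<\omega$. Put $h(y)=y-d$ and
$\mathcal{L}v=2yv^{\prime\prime}+(d-y)v^{\prime}+v$, so that $\mathcal{L}h=0$
and $\mathcal{L}1=1$.

\begin{lemma}\label{L3}
There is $y_{1}=y_{1}(d,\eps)>d$ with the following property. For every
continuous $\psi\geq0$ with compact support in $[y_{1},\infty)$, there are
constants $\alpha$ and
\[
0\leq\lambda\leq\frac{1}{\omega-2\eps}\int fh\psi
\]
and a $C^{2}$ function $v\geq0$ on $[0,\infty)$ such that
$\mathcal{L}v\leq\lambda-\psi$, and $v=\lambda+\alpha h$ for all large $y$.
\end{lemma}

\begin{proof}
Fix a continuous $g$ with $0\leq g\leq1$, $g=0$ on $[0,d+\eps]$ and $g=1$ on
$[d+2\eps,\infty)$. Then $\int fhg\geq\omega-2\eps$. Put
\[
\lambda=\frac{\int fh\psi}{\int fhg},\qquad
\Psi(y)=\int_{0}^{y}fh(\lambda g-\psi),\qquad
v(y)=h(y)\int_{0}^{y}\frac{\Psi(s)\,ds}{2sf(s)h(s)^{2}},
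\]
the last integrand being zero on $[0,d+\eps]$. Then $v$ is $C^{2}$ and
$2yf(hv^{\prime}-v)=\Psi$. Since $(2yf)^{\prime}=-hf$, the derivative of the
left-hand side is $fh\,\mathcal{L}v$. Hence
$\mathcal{L}v=\lambda g-\psi\leq\lambda-\psi$.

We have $\Psi(\infty)=0$ and $\int_{y}^{\infty}fh=2yf(y)$. So for $y>d$ we get
$\Psi(y)\geq-2\lambda yf(y)$, that is, $(v/h)^{\prime}\geq-\lambda/h^{2}$.
Equality holds for large $y$, which gives $v=\lambda+\alpha h$ there.

Suppose that $y_{1}\geq d+1$. Then $\Psi\geq0$ and $v\geq0$ on $[0,y_{1}]$, and
$v(y_{1})/h(y_{1})\geq v(d+1)=\lambda c_{0}$, where $c_{0}>0$ depends only on
$d$ and $g$. For $y\geq y_{1}$ it follows that
$v/h\geq\lambda(c_{0}-1/(y_{1}-d))$. This is non-negative for
$y_{1}=d+1+1/c_{0}$.
\end{proof}

\emph{Step 1: reduction to one cluster.} Fix $K\geq4(y_{1}+1)$. Let
$n_{-}=\lceil\gamma^{-\eps}\rceil$ and $n_{+}=\lfloor\gamma^{\eps-1}\rfloor$,
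and let $\sum_{n}$ denote summation over $n_{-}\leq n\leq n_{+}$. For
$t\in[(1-\eps)\gamma,\gamma]$ put
\[
w=\frac{d\,t}{K\sum_{n}1/n}\sim\frac{d\,t}{K(1-2\eps)L},\qquad
\eta=\sum_{n}w,\qquad F_{t}=(1-\eta)\delta_{\bp}+w\sum_{n}\nu_{K/n}.
\]
We have $\eta\leq wn_{+}\rightarrow0$, and $F_{t}$ satisfies (\ref{model}) with
$\rho^{2}=t$.

Consider any sequential design, with clusters labelled $1,...,T$ and final sizes
$n_{\ell}\geq0$. Up to a factor free of $t$, the likelihood is
$\prod_{\ell}(1+H_{\ell})$, where
\[
H_{\ell}=w\sum_{n}\big(\Lambda_{K/n}^{(\ell)}(n_{\ell})-1\big)\geq-\eta.
\]
The score is $\sum_{\ell}H_{\ell}/(t(1+H_{\ell}))$. As sampling proceeds, each
summand is a martingale, because its increments are the conditional scores of
the units taken from that cluster. Only one summand changes at each step, so the
summands are orthogonal. The information is therefore
\begin{equation}
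\mathcal{I}(t)=\frac{1}{t^{2}}\sum_{\ell}\E_{t}\frac{H_{\ell}^{2}}{(1+H_{\ell})^{2}}.
\label{info}
\end{equation}

Fix $\ell$, and write $\tau=n_{\ell}$ and $H=H_{\ell}$. Let $\E_{0}$ now refer
to $\bZ^{(\ell)}=\bp$, with the other clusters still drawn from $F_{t}$. Let
$\mathcal{G}_{i}$ be generated by the randomization, all units of the other
clusters and the first $i$ units of cluster $\ell$. Then $\tau$ is a bounded
stopping time for this filtration, and the likelihood ratio on
$\mathcal{G}_{\tau}$ is $1+H$. So the $\ell$-th expectation in (\ref{info})
equals $\E_{0}[H^{2}/(1+H)]$, and $\E_{0}\tau\leq\E_{t}\tau/(1-\eta)$. We shall
prove that
\begin{equation}
\E_{0}\frac{H^{2}}{1+H}\leq w\Big(\frac{K+d}{\omega-2\eps}+3+o(1)\Big)\E_{0}\tau,
\label{key}
\end{equation}
uniformly in $t$ and in the stopping time. Since
$\sum_{\ell}\E_{t}n_{\ell}\leq T$, this implies
\[
\mathcal{I}(t)\leq\frac{1+o(1)}{K}\Big(\frac{K+d}{\omega-2\eps}+3\Big)
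\frac{dT}{(1-\eps)(1-2\eps)\gamma L}.
\]
As $\gamma^{-2}=o(T/(\gamma L))$, the lower bound then follows from (\ref{vT})
on letting first $K\rightarrow\infty$ and then $\eps\rightarrow0$.

\emph{Step 2: a maximal inequality.} Put
\[
\bS_{i}=\sum_{j\leq i}\bz(X_{j}^{(\ell)}),\qquad Q_{n}=\frac{|\bS_{n}|^{2}}{n},\qquad
\overline{S}_{n}=\max_{i\leq n\wedge\tau}\frac{|\bS_{i}|}{\sqrt{n}},\qquad
W=\tau+\max_{i\leq\tau}|\bS_{i}|^{2}.
\]
Here $Q_{n}$ is Pearson's statistic. Under $\Pr_{0}$ the steps of $\bS$ are
independent and bounded, with mean zero and identity covariance matrix. By
Wald's identity and Doob's inequality,
\begin{equation}
\sum_{n=1}^{\infty}{\Pr}_{0}(W\geq n)\leq\E_{0}W\leq(1+4d)\,\E_{0}\tau.\label{Doob}
\end{equation}
Moreover, for every $\beta>0$ and $n\geq1$,
\begin{equation}
\E_{0}\big[e^{\beta\overline{S}_{n}};\,\overline{S}_{n}\geq1\big]
\leq C_{\beta}\,{\Pr}_{0}(W\geq n).\label{local}
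\end{equation}
To see this, stop at the first $i\leq n\wedge\tau$ with
$|\bS_{i}|\geq\sqrt{n}$. If such an $i$ exists, then $W\geq n$ and
$|\bS_{i}|\leq\sqrt{n}+a^{-1/2}$. The largest displacement during the next $n$
steps is independent of the past. After division by $\sqrt{n}$, it has
exponential moments bounded uniformly in $n$, by Hoeffding's maximal inequality.
This gives (\ref{local}).

We also use $x-x^{2}\leq\log(1+x)\leq x$ for $|x|\leq1/2$. For $u\leq a/4$ it
gives
\begin{equation}
\exp\big(-\sqrt{u}\,|\bS_{i}|-iu/a\big)\leq\Lambda_{u}(i)
\leq\exp\big(\sqrt{u}\,|\bS_{i}|\big).\label{LR}
\end{equation}

\emph{Step 3: splitting the likelihood.} By (\ref{local}) with
$\beta=\sqrt{K}+1$ and (\ref{Doob}), we can fix $B>y_{1}+1$, depending only on
$K$, $\eps$ and $a$, such that
\begin{equation}
\sum_{n}\E_{0}\big[e^{\sqrt{K}\,\overline{S}_{n}};\,\overline{S}_{n}^{2}>B\big]
\leq e^{-\sqrt{B}}C_{\sqrt{K}+1}(1+4d)\,\E_{0}\tau\leq\E_{0}\tau.\label{wild}
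\end{equation}
Let $E_{n}=\{\tau>n\}\cup\{\overline{S}_{n}^{2}>B\}$, an event in
$\mathcal{G}_{n\wedge\tau}$. Write $H=H^{\prime}+H^{\prime\prime}$ with
\[
H^{\prime}=w\sum_{n}\Lambda_{K/n}(\tau)I(E_{n})\geq0,\qquad
H^{\prime\prime}=w\sum_{n}\big(\Lambda_{K/n}(\tau)I(E_{n}^{c})-1\big)\geq-\eta.
\]
By the Cauchy--Schwarz inequality,
\begin{equation}
\frac{H^{2}}{1+H}\leq H^{\prime}+\frac{(H^{\prime\prime})^{2}}{1+H^{\prime\prime}}
\leq H^{\prime}+2(H^{\prime\prime})^{2}.\label{split}
\end{equation}

The $n$-th term of the sum in $H^{\prime\prime}$ is at most $C\sqrt{W/n}$ in
absolute value. On $E_{n}$ this holds because $W\geq n$. Outside $E_{n}$ we have
$\tau\leq n$ and $|\bS_{\tau}|^{2}\leq Bn$, and it follows from (\ref{LR}).
Hence
\begin{equation}
\E_{0}(H^{\prime\prime})^{2}\leq Cw^{2}n_{+}\,\E_{0}W=o(w)\,\E_{0}\tau.\label{H2}
\end{equation}
In $\E_{0}H^{\prime}$, optional stopping allows us to replace
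$\Lambda_{K/n}(\tau)$ by $\Lambda_{K/n}(n\wedge\tau)$. Then (\ref{LR}) and
(\ref{wild}) give
\begin{equation}
\frac{1}{w}\E_{0}H^{\prime}\leq\E_{0}\tau
+\sum_{n}\E_{0}\big[\Lambda_{K/n}(n);\,\tau>n,\ Q_{n}\leq B\big].\label{H1}
\end{equation}

On $\{Q_{n}\leq B\}$ the relative frequencies are within $O(n^{-1/2})$ of $\bp$.
Expanding the logarithm of the product, we find that uniformly on this event
\[
\Lambda_{K/n}(n)=\overline{\Lambda}(Q_{n})+o(1),\qquad
\overline{\Lambda}(y)=\E_{\bxi}\exp\big(\sqrt{Ky}\,\xi_{1}-K/2\big).
\]
The function $f\overline{\Lambda}$ is the density of the noncentral
$\chi_{d}^{2}$ law with noncentrality $K$, whose mean is $K+d$. Also
$\overline{\Lambda}\leq1$ on $[0,y_{1}+1]$, by the choice of $K$.

Choose a continuous $\psi$ with compact support in $[y_{1},\infty)$, such that
$0\leq\psi\leq\overline{\Lambda}$ and $\psi=\overline{\Lambda}$ on
$[y_{1}+1,B]$. Lemma \ref{L3} supplies $v$, $\alpha$ and
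$\lambda\leq(K+d)/(\omega-2\eps)$. For small $\gamma$ we have
$\Lambda_{K/n}(n)\leq\psi(Q_{n})+2$ on $\{Q_{n}\leq B\}$. So (\ref{H1}) becomes
\begin{equation}
\frac{1}{w}\E_{0}H^{\prime}\leq3\,\E_{0}\tau
+\sum_{n}\E_{0}\big[\psi(Q_{n});\,\tau>n\big].\label{H1b}
\end{equation}

\emph{Step 4: the time spent at large values.} Let $V_{n}=nv(Q_{n})\geq0$. We
claim that
\begin{equation}
\E_{0}[V_{n+1}-V_{n}\mid\mathcal{G}_{n}]=\mathcal{L}v(Q_{n})+o(1)\qquad
(n\rightarrow\infty),\label{drift}
\end{equation}
uniformly in $\bS_{n}$. Indeed,
\[
V_{n}=\lambda n+\alpha(|\bS_{n}|^{2}-dn)+n\varphi(\bS_{n}/\sqrt{n}),
\]
where $\varphi(\bx)=(v-\lambda-\alpha h)(|\bx|^{2})$ is $C^{2}$ with compact
support. The first two terms have drift exactly $\lambda$. By Taylor's formula
and the uniform continuity of the second derivatives, the drift of the third at
$\bx=\bS_{n}/\sqrt{n}$ is
\[
\varphi(\bx)-\tfrac12\bx^{\top}\nabla\varphi(\bx)
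+\tfrac12\mathrm{trace}\,\nabla^{2}\varphi(\bx)+o(1)
=\mathcal{L}v(|\bx|^{2})-\lambda+o(1).
\]
This is uniform on any ball, and outside a large fixed ball all terms vanish. So
(\ref{drift}) holds.

For any $n_{0}\in[\sqrt{n_{-}},n_{-}]$, sum (\ref{drift}) over
$n_{0}\leq n<\tau$. Since $V_{\tau}\geq0$ and $\mathcal{L}v\leq\lambda-\psi$,
\begin{equation}
\sum_{n\geq n_{0}}\E_{0}\big[\psi(Q_{n});\,\tau>n\big]
\leq(\lambda+o(1))\,\E_{0}\tau+\E_{0}\big[V_{n_{0}};\,\tau>n_{0}\big].\label{occ}
\end{equation}
As $v(y)\leq C(1+y)$, (\ref{local}) bounds the last term by
$Cn_{0}\Pr_{0}(W\geq n_{0})$. The sum of $1/n$ over $[\sqrt{n_{-}},n_{-}]$ is at
least $cL$. By (\ref{Doob}), some $n_{0}$ in this interval therefore has
$n_{0}\Pr_{0}(W\geq n_{0})\leq C\,\E_{0}\tau/L$. For this $n_{0}$, the
right-hand side of (\ref{occ}) is $(\lambda+o(1))\,\E_{0}\tau$.

Combining this with (\ref{H1b}), (\ref{H2}) and (\ref{split}) proves
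(\ref{key}), and hence Theorem \ref{Th3}.

\end{document}
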